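\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ff}{\bm{f}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ph}{\bm{\varphi}}
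\newcommand{\bt}{\bm{\theta}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\tadd}{\tau_{\rm add}^2}
\newcommand{\erm}{{\rm erm}}
\newcommand{\lap}{{\rm Lap}}
\newcommand{\eb}{{\rm eb}}
\newcommand{\bo}{{\rm bo}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\title{A short proof of the joint law of confidence scores\\ in the random features model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clart\'e, Loureiro, Krzakala and Zdeborov\'a described the limiting joint law of the true class probability and of the confidence of four classifiers built on random features. Their derivation combines Gaussian equivalence, message passing, the replica method and separate results for each classifier, and two of its four cases are incomplete. We give one direct proof for all four, using only classical inequalities. A sign symmetry shows that the posterior mean is delocalized, the addition of one sample yields the self-consistent equations, and a monotonicity argument shows that their solution is unique. Lowering the temperature then gives the empirical risk minimizer and its Laplace approximation, including the conjectured deterministic equivalent of the inverse Hessian.
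\end{abstract}

\section{Introduction}

A probabilistic classifier is useful only if its scores say something about the true class probabilities. The relation between the two is encoded in their joint law at a test point, from which the test error and the calibration curve are computed. For random features classification with proportionally many samples, features and input dimensions, Clart\'e, Loureiro, Krzakala and Zdeborov\'a \cite[Theorem 3.1]{CLKZ} expressed this law through six scalar equations. Their theorem covers empirical risk minimization (ERM), its Laplace approximation, the empirical Bayes classifier and the Bayes-optimal classifier.

The route taken in \cite{CLKZ} is long. The features are replaced by Gaussian ones through universality theorems. The equations are then derived from message passing and from replicas, and justified by Gordon's min-max method for ERM and by interpolation results for the Bayes-optimal classifier. For empirical Bayes, the posterior is replaced by the output of an algorithm \cite[Appendix B.4]{CLKZ}. The Laplace case depends on a conjecture about the Hessian \cite[Appendix C]{CLKZ}.

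In this work we prove the theorem without any of these tools. We work with the non-Gaussian features themselves and carry out one cavity computation, for a log-concave posterior with a Gaussian prior. Two of the classifiers are such posteriors, and the other two are low-temperature limits of them. The proof includes the uniqueness of the fixed point and requires no smoothness or parity of the activation. The printed statement contains some misprints and leaves some hypotheses implicit. Section~\ref{sec:compare} lists them.

\paragraph{Related work --} Gaussian equivalence for random features was proved in \cite{HL,MS}, and ERM with Gaussian covariates was solved in \cite{L21}. More recently, \cite{YLTL,ZLTL} treated ERM directly for data satisfying a Poincar\'e inequality, and \cite{ZLTL} proved uniqueness for the corresponding zero-temperature equations. The Hessian spectrum at the minimizer is studied for Gaussian covariates in \cite{AMS}.

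The cavity method for log-concave measures goes back to Shcherbina and Tirozzi \cite{ST} and Talagrand \cite{Tal}; see \cite{CCM} for recent work on that model. The argument closest to ours is that of Barbier, Chen, Panchenko and S\'aenz \cite{BCPS}. From it we take the idea of using a cavity only in the samples and integrating by parts in the weights. S\'aenz and Sur \cite{SS} treat posteriors of generalized linear models by leave-one-out. The general theorems of \cite{BCPS,SS} concern i.i.d.\ Gaussian designs and assume that the fixed point is unique.

Several other ingredients are borrowed, and we reprove the versions that we need. Lemma~\ref{lem:clt} rests on Chatterjee's second-order Poincar\'e inequality \cite{Cha}; related central limit theorems for random features appear in \cite{HL,MS}. The two-replica argument in Appendix~\ref{app:cavity} is that of Diaconis and Freedman \cite{DF}. Inequality~\eqref{eq:B} is a variant of the improved Poincar\'e inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. Representing solutions of the equations in a Hilbert space is inspired by \cite{MRSY,BK}. What we add is the delocalization by symmetry, the uniqueness proof at positive temperature, and the reduction of the Hessian to a posterior covariance.

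\paragraph{Notation --} Bold letters are vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. A \emph{bounded matrix} is a deterministic sequence of $p\times p$ matrices with bounded operator norm. Constants $C$ do not depend on $p$, and estimates are meant for large $p$. We write $\sigma(z)=1/(1+e^{-z})$ and $\sigma_v(z)=\E\,\sigma(z+\sqrt v\,G)$ with $G\sim\N(0,1)$.

\section{Setting}

\subsection{Probabilistic classifiers}

We observe $n$ pairs $(\bx_\nu,y_\nu)\in\R^d\times\{\pm1\}$ through a feature map $\ph:\R^d\to\R^p$, and write $\ph_\nu=\ph(\bx_\nu)$. For a loss $\ell$ and a covariance matrix $K$, let $\av{\cdot}$ be the average under the probability measure proportional to
\begin{equation}\label{eq:gibbs}
e^{-U(\bt)}\,\N(\dd\bt\,|\,\bm 0,K),\qquad U(\bt)=\sum_{\nu\le n}\ell(y_\nu\,\bt\cdot\ph_\nu).
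\end{equation}
Throughout, $\lambda>0$ is fixed and $\ph=\ph(\bx)$ is the feature vector of an independent test point.

\paragraph{Empirical risk and Laplace classifiers --} Take $\ell=-\log\sigma$. Let $\hth_\erm$ minimize $U(\bt)+\lambda|\bt|^2/2$, and let $\Hs$ be the Hessian of this function at $\hth_\erm$. Then
\[
\hat f_\erm(\bx)=\sigma(\hth_\erm\cdot\ph),\qquad
\hat f_\lap(\bx)=\int\sigma(\bt\cdot\ph)\,\N(\dd\bt\,|\,\hth_\erm,\Hs^{-1})=\sigma_{\ph\cdot\Hs^{-1}\ph}(\hth_\erm\cdot\ph).
\]

\paragraph{Bayesian classifiers --} Both have the form $\hat f(\bx)=\av{e^{-\ell(\bt\cdot\ph)}}$. The empirical Bayes classifier $\hat f_\eb$ has $\ell=-\log\sigma$ and $K=I/\lambda$; an inverse temperature can be absorbed into $\lambda$. The Bayes-optimal classifier $\hat f_\bo$ has the likelihood and prior of \cite[Appendix B.3]{CLKZ}, recalled in Table~\ref{tab}.

\subsection{The random features model}

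The inputs and the teacher $\bt_\star$ are independent $\N(\bm 0,I_d)$ vectors. For a noise level $\tau_0\ge0$, set
\[
s=\bt_\star\cdot\bx/\sqrt d,\qquad \sigma_\star=\sigma_{\tau_0^2},\qquad f_\star(\bx)=\Pb(y=1\,|\,\bx,\bt_\star)=\sigma_\star(s),\qquad \ph(\bx)=\phi(F\bx)/\sqrt p .
\]
Compared with \cite{CLKZ}, a factor $1/\sqrt d$ has been moved from $\bx$ to $F\in\R^{p\times d}$. We let $p\to\infty$ with $\alpha=n/p$ and $\gamma=p/d$ fixed, under two assumptions.
\begin{itemize}
\item[(A1)] The matrix $F$ is deterministic and the spectral law of $FF^\top$ converges to $\mu$. Moreover $\|F\|\le C$, and the rows satisfy $\max_{i,j}|\ff_i\cdot\ff_j-\delta_{ij}|\to0$ and $\sum_i(|\ff_i|^2-1)^2\le C$.
\item[(A2)] The activation satisfies $\E\phi(G)=0$ and $0<\E\phi(r_0G)^2<\infty$ for some $r_0>1$. If all rows have unit norm, $r_0=1$ is enough.
\end{itemize}
A matrix with i.i.d.\ $\N(0,1/d)$ entries satisfies (A1) almost surely, so it is covered by conditioning on $F$.

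Put $\kappa_1=\E[G\phi(G)]$, $\kappa_\star^2=\E\phi(G)^2-\kappa_1^2$ and, with the convention $0/0=0$,
\[
\Omega(x)=\kappa_1^2x+\kappa_\star^2,\qquad \beta(x)=\gamma\kappa_1^2x,\qquad \tadd=1-\E_\mu[\beta/\Omega],\qquad \bb=\kappa_1\sqrt\gamma\,F\bt_\star .
\]
Since $FF^\top$ has rank at most $d$, we have $\gamma\mu((0,\infty))\le1$, so $\tadd\ge0$. A function of $x$ also denotes the same function of the matrix $FF^\top$. Thus $\bb\sim\N(\bm0,\beta)$, and our priors have the form $K=k(FF^\top)$.

The Bayes-optimal classifier is built on the \emph{projected oracle}
\[
\bar f_\star(\bx)=\sigma_{\tau_0^2+\tadd}(\bw_\star\cdot\ph),\qquad \bw_\star=\Omega^{-1}\bb\sim\N(\bm 0,\beta/\Omega^2).
\]
When we discuss $\hat f_\bo$ or $\bar f_\star$, we assume that $\kappa_1\neq0$, since both are constant otherwise. We also assume that $\Omega^{-1}$ is bounded, which is automatic unless $\phi$ is linear.

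\section{Results}

\subsection{Technical results}

The equations involve one of two scalar functions,
\[
g^{\rm mean}(\omega,v)=\partial_\omega\log\E\,e^{-\ell(\omega+\sqrt v\,G)},\qquad
g^{\rm mode}(\omega,v)=-\ell'(\prox_{v\ell}(\omega)),
\]
where $z=\prox_{v\ell}(\omega)$ solves $z+v\ell'(z)=\omega$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
Classifier & $\ell$ & $k$ & $g$ & $\hat\tau_t^2$\\
\midrule
$\hat f_\erm$ & $-\log\sigma$ & $1/\lambda$ & $g^{\rm mode}$ & $0$\\
$\hat f_\lap$ & $-\log\sigma$ & $1/\lambda$ & $g^{\rm mode}$ & $v$\\
$\hat f_\eb$ & $-\log\sigma$ & $1/\lambda$ & $g^{\rm mean}$ & $v$\\
$\hat f_\bo$ & $-\log\sigma_{\tau_0^2+\tadd}$ & $\beta/\Omega^2$ & $g^{\rm mean}$ & $v+\tau_0^2+\tadd$\\
\bottomrule
\end{tabular}
\caption{Loss, prior variance, scalar function and predictive noise of each classifier.}
\label{tab}
\end{table}

\begin{theorem}[Joint density]\label{thm}
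Assume {\rm(A1)} and {\rm(A2)}, and let $t\in\{\erm,\lap,\eb,\bo\}$. With the entries of Table~\ref{tab}, consider the system
\begin{equation}\label{eq:se}
\begin{cases}
m=\hat m\,\E_\mu[\beta R]\\
q=\E_\mu[(\hat m^2\beta+\hat q\,\Omega)\,\Omega R^2]\\
v=\E_\mu[\Omega R]
\end{cases}
\qquad
\begin{cases}
\hat m=2\alpha\,\E[\sigma_\star'(s)\,g(\omega,v)]\\
\hat q=2\alpha\,\E[\sigma_\star(s)\,g(\omega,v)^2]\\
\hat v=-2\alpha\,\E[\sigma_\star(s)\,\partial_\omega g(\omega,v)]
\end{cases}
\end{equation}
where
\[
R=\frac{k}{1+\hat v k\Omega},\qquad (s,\omega)\sim\N(\bm 0,\Sigma),\qquad \Sigma=\begin{pmatrix}1&m\\ m&q\end{pmatrix}.
\]
It has exactly one solution with $q\ge m^2$ and $v\ge0$. At this solution, and with $\tau^2=\tau_0^2$, the law of $(f_\star(\bx),\hat f_t(\bx))$ converges weakly to the law on $(0,1)^2$ with density
\begin{equation}\label{eq:density}
\rho^{\rm lim}_{\star,t}(a_1,a_2)=\frac{\N\big((z_1,z_2)\,|\,\bm 0,\Sigma\big)}{\sigma_{\tau^2}'(z_1)\,\sigma'_{\hat\tau_t^2}(z_2)},\qquad z_1=\sigma_{\tau^2}^{-1}(a_1),\quad z_2=\sigma_{\hat\tau_t^2}^{-1}(a_2).
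\end{equation}
The same holds for $(\bar f_\star(\bx),\hat f_t(\bx))$ if in \eqref{eq:density} we take $\tau^2=\tau_0^2+\tadd$ and $\Sigma_{11}=1-\tadd$.
\end{theorem}

\paragraph{Proof idea:} Let $\hth=\av{\bt}$ be the mean of \eqref{eq:gibbs}. Outside an unlikely event, $\hth/\sqrt p$ is a uniformly continuous function of the underlying Gaussian variables, and it changes sign with the teacher and the labels. By Gaussian concentration, it therefore has no large component in any fixed direction (Lemma~\ref{lem:spread}). This makes the score of a fresh sample Gaussian (Appendix~\ref{app:fresh}).

Integration by parts against the prior writes the posterior mean and covariance as sums over the samples. Evaluating one term gives \eqref{eq:se} along subsequences (Appendix~\ref{app:cavity}). The solution is unique (Appendix~\ref{app:unique}), so the whole sequence converges. Finally, at a small temperature $T$ the posterior mean is close to $\hth_\erm$ and the posterior covariance is close to $T\Hs^{-1}$, uniformly in $p$ (Appendix~\ref{app:zero}). This last step also proves the conjecture of \cite[Appendix C]{CLKZ} for the present model.

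\begin{corollary}[Inverse Hessian]\label{cor}
Let $\hat v$ be given by \eqref{eq:se} for $t=\erm$. For every bounded matrix $M$,
\[
p^{-1}\Tr\big[M\big(\Hs^{-1}-(\lambda I+\hat v\,\Omega)^{-1}\big)\big]\to0\quad\text{in probability.}
\]
\end{corollary}

\subsection{Comparison with the printed statement}\label{sec:compare}

\paragraph{The oracle:} The formula printed in \cite{CLKZ} combines the variance $\Sigma_{11}=1$ of $f_\star$ with the noise $\tau_0^2+\tadd$ of $\bar f_\star$. Read literally, it would make the law of $f_\star$ depend on the features. Theorem~\ref{thm} proves both consistent readings.

\paragraph{The equations:} Summing over $y=\pm1$ in the conjugate equations of \cite{CLKZ} gives the right half of \eqref{eq:se}, their $\hat m$ being $\sqrt\gamma$ times ours. In their normalization, the left half reads $m=\sqrt\gamma\,\partial_{\hat m}\Psi_w$, $v=2\partial_{\hat q}\Psi_w$ and $q=-v-2\partial_{\hat v}\Psi_w$, with
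\[
\Psi_w=\tfrac12\,\E_\mu\Big[\frac{\hat m^2\kappa_1^2x+\hat q\,\Omega}{\hat\pi+\hat v\,\Omega}-\log(1+\hat v\,\Omega/\hat\pi)\Big],\qquad \hat\pi=1/k .
\]
The square on $\hat m$, the sign in the equation for $q$ and the factor $\gamma$ in $\tadd$ are misprinted in their main text; ours follow the derivation in their Appendix B. In their Table~1, $\hat\pi$ must be the prior precision, and ``prox'' stands for $g^{\rm mode}=(\prox-\omega)/v$. The risk is a sum over the samples, as in their Appendix C.

\paragraph{The hypotheses:} In \cite{CLKZ}, the conditions on $F$ beyond its spectrum enter through the Gaussian equivalence theorem, quoted for Gaussian $F$ and three times differentiable $\phi$. Some condition like (A1) is needed: if $F$ consists of two stacked identity matrices, the covariance of $\phi(F\bx)$ is $(\kappa_1^2+\kappa_\star^2)FF^\top$ instead of $\Omega$. The margin $r_0>1$ in (A2) keeps the features square integrable when $|\ff_i|>1$.

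\section{Conclusion}

The four cases of the joint density theorem follow from one statement about log-concave posteriors, Proposition~\ref{prop}. No comparison between two training problems is needed, because Gaussianity is used only for one fresh sample at a time.

\noindent\textbf{Limitations:} Convergence is in distribution, which is how the theorem is restated in \cite[Appendix B.4]{CLKZ}, and we give no rate. As in the derivation of \cite{CLKZ}, ``Bayes-optimal'' refers to the prior and likelihood of the projected oracle. We do not claim that this classifier is optimal among all functions of the nonlinear features.

\appendix
\section*{Appendix}

Besides elementary Gaussian calculus, we use three classical results.
\begin{itemize}
\item \emph{Brascamp--Lieb} \cite{BL}. Under a density $e^{-W}$ with $\nabla^2W\succ0$, we have $\Var h\le\E[\nabla h\cdot(\nabla^2W)^{-1}\nabla h]$. When $\nabla^2W\succeq I$, this gives the Poincar\'e inequality $\Var h\le\E|\nabla h|^2$.
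\item \emph{Gaussian concentration} \cite{Led}. Under a standard Gaussian measure, two sets at distance at least $r$ satisfy $\Pb(S)\Pb(S')\le e^{-r^2/4}$. A $1$-Lipschitz function satisfies $\Pb(|h-\E h|>r)\le2e^{-r^2/2}$.
\item \emph{Symmetrization and contraction} \cite{LT}. For independent integrable vectors $\be_\nu$ and independent uniform signs $\epsilon_\nu$,
\[
\E\sup_{|\bu|\le1}\sum_\nu\big(|\bu\cdot\be_\nu|-\E|\bu\cdot\be_\nu|\big)\le2\,\E\Big|\sum_\nu\epsilon_\nu\be_\nu\Big| .
\]
\end{itemize}
For an $n\times p$ matrix, put $\dn{A}=p^{-1/2}\sup_{|\bu|\le1}\|A\bu\|_{\ell^1}\le\sqrt\alpha\,\|A\|$. If $A$ has i.i.d.\ rows $\be_\nu$, the third result gives
\begin{equation}\label{eq:diamond}
p\,\E\,\be_\nu\be_\nu^\top\preceq\varepsilon^2I\quad\Longrightarrow\quad\E\dn{A}\le(\alpha+2\sqrt\alpha)\,\varepsilon .
\end{equation}

\section{Gaussian approximation for a fresh sample}\label{app:fresh}

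\begin{lemma}[Moments of the features]\label{lem:mom}
Let $\Omega_p=p\,\E\,\ph\ph^\top$.
\begin{itemize}
\item[(a)] The variables $|\ph|^2$ are uniformly integrable, and
\[
|\E\ph|\le C/\sqrt p,\qquad\|\Omega_p\|\le C,\qquad\|\Omega_p-\Omega\|_F^2=o(p),\qquad|p\,\E_{\bx}[s\ph]-\bb|=o(1)\,|\bt_\star| .
\]
\item[(b)] For every $\varepsilon>0$ we can write $\ph=\ph^\varepsilon+\be$, where $\E\be=\bm0$, $p\,\E\,\be\be^\top\preceq\varepsilon^2I$, and $\ph^\varepsilon$ is a constant vector plus $\psi(F\bx)/\sqrt p$, with $\psi\in C_c^\infty(\R)$ independent of $p$.
\end{itemize}
\end{lemma}

\begin{proof}
The densities of the variables $\ff_i\cdot\bx$ are at most $C$ times that of $r_0G$. This gives the uniform integrability. It also shows that an approximation of $\phi$ by $\psi\in C_c^\infty$ in $L^2(\N(0,r_0^2))$ is an approximation for all $i$ at once. In particular $h_i=\phi(|\ff_i|\,\cdot)$ tends to $\phi$ in $L^2(\N(0,1))$, uniformly in $i$. Differentiating the Gaussian density in its variance gives $|\E h_i(G)|\le C\,\big||\ff_i|^2-1\big|$, hence the bound on $\E\ph$.

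Let $h_{il}$ be the coefficients of $h_i$ in the orthonormal Hermite basis, and let $\varrho$ be the correlation matrix of $F\bx$. Mehler's formula reads
\[
p\Cov(\varphi_i,\varphi_j)=\sum_{l\ge1}h_{il}h_{jl}\,\varrho_{ij}^l .
\]
The entrywise product of $\|\varrho\|I-\varrho$ and $(\varrho_{ij}^{l-1})$ is positive semidefinite, so $(\varrho_{ij}^l)\preceq\|\varrho\|I$. Therefore $p\Cov(\ph)\preceq C\max_i\E h_i(G)^2\,I$. This bounds $\Omega_p$. Applied to $\phi-\psi$, it proves (b), with $\be$ the centred version of $(\phi-\psi)(F\bx)/\sqrt p$.

Finally, $h_{i1}\to\kappa_1$ uniformly and $\max_{i\ne j}|\varrho_{ij}|\to0$. So $\Omega_p-\Omega$ has diagonal entries $o(1)$ and off-diagonal entries $h_{i0}h_{j0}+o(1)\,\ff_i\cdot\ff_j$, uniformly. Their squares sum to $o(p)$ because $\|FF^\top\|_F^2\le Cp$. The last claim of (a) follows from $p\,\E_{\bx}[s\varphi_i]=\sqrt\gamma\,h_{i1}\,\ff_i\cdot\bt_\star/|\ff_i|$.
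\end{proof}

Call a random vector $\bw\in\R^p$ \emph{spread} if $|\bw|=O_P(\sqrt p)$ and $\max_{\bu\in\mathcal U_p}|\bu\cdot\bw|=o_P(\sqrt p)$ for every deterministic family $\mathcal U_p$ of $e^{o(p)}$ unit vectors. Sums of spread vectors are spread, and so are their images under bounded matrices. By a union bound, a vector whose unit projections are uniformly sub-Gaussian is spread. This applies to $\bb$.

\begin{lemma}[Gaussian scores]\label{lem:clt}
Let $\bw$ be spread, with $(\bw,\bt_\star)$ independent of $\bx$. For every $c\in\R$,
\[
\E_{\bx}\,e^{i(cs+\bw\cdot\ph)}=\exp\Big(-\frac{c^2}2-c\,\frac{\bw\cdot\bb}p-\frac{\bw\cdot\Omega\bw}{2p}\Big)+o_P(1).
\]
Consequently, for finitely many such vectors, $(s,\bw_1\cdot\ph,\bw_2\cdot\ph,\dots)$ converges in law to a centred Gaussian vector whenever the covariances $\bw_i\cdot\bb/p$ and $\bw_i\cdot\Omega\bw_j/p$ converge in probability to constants.
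\end{lemma}

\begin{proof}
Since $\bw$ is spread, $\|\bw\|_\infty=o_P(\sqrt p)$ and $\bw\cdot\E\ph=o_P(1)$. For any $\delta>0$, the eigenvectors of $\Omega_p-\Omega$ with eigenvalues outside $[-\delta,\delta]$ span a space of dimension $o(p)$. Its unit sphere has a $\frac12$-net of size $e^{o(p)}$, so the projection of $\bw$ on it is $o_P(\sqrt p)$. Hence $\bw\cdot(\Omega_p-\Omega)\bw=o_P(p)$. By Lemma~\ref{lem:mom}(a), the mean and variance of $cs+\bw\cdot\ph$ over $\bx$ are thus the announced ones, up to $o_P(1)$.

Replacing $\ph$ by $\ph^\varepsilon$ changes this variable by at most $\varepsilon|\bw|/\sqrt p$ in $L^2(\bx)$. As $\varepsilon$ is arbitrary, it suffices to prove asymptotic normality of $h(\bx)=cs+\bw\cdot(\ph^\varepsilon-\E\ph^\varepsilon)$. Uniformly in $\bx$,
\[
|\nabla h|\le L_1=O_P(1),\qquad\|\nabla^2h\|\le L_2=\|F\|^2\|\psi''\|_\infty\|\bw\|_\infty/\sqrt p=o_P(1).
\]
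Condition on $(\bw,\bt_\star)$, let $\bx'$ be an independent copy of $\bx$, and set
\[
S=\int_0^1\nabla h(\bx)\cdot\nabla h\big(r\bx+\sqrt{1-r^2}\,\bx'\big)\,\dd r .
\]
The Gaussian covariance identity gives $\E S=\Var h$ and $\E[he^{iuh}]=iu\,\E[Se^{iuh}]$. The function $S$ is $2L_1L_2$-Lipschitz, so $\Var S\le4L_1^2L_2^2$. Thus $\chi(u)=\E e^{iuh}$ satisfies $|\chi'(u)+u\chi(u)\Var h|\le2|u|L_1L_2$. Integrating gives $|\chi(1)-e^{-\Var h/2}|\le L_1L_2=o_P(1)$.
\end{proof}

\section{Uniqueness for the self-consistent equations}\label{app:unique}

In this appendix and the next, $\ell\ge0$ is any convex $C^2$ function with $\ell'<0$ and with $\ell',\ell''$ bounded. The function $k\ge0$ is continuous, with $\E_\mu[k\Omega]>0$. All rows of Table~\ref{tab} qualify. Indeed, $\sigma_v$ is log-concave as a convolution of log-concave functions, and it inherits the bounds $|\sigma'|,|\sigma''|\le\sigma$.

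Write $\Et[\,\cdot\,]=\E[2\sigma_\star(s)\,\cdot\,]$. This is a probability average because $\sigma_\star(s)+\sigma_\star(-s)=1$. If $(s,\omega,h)$ is a centred Gaussian vector, integration by parts and the right half of \eqref{eq:se} give
\begin{equation}\label{eq:stein}
\alpha\,\Et[g(\omega,v)\,h]=\hat m\,\E[sh]-\hat v\,\E[\omega h].
\end{equation}
Below, $\Delta$ denotes the difference of a quantity between two points or two solutions.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $g=g^{\rm mean}$ and $z=\omega+vg$. Between any two points $(\omega,v)$ of $\R\times(0,\infty)$,
\[
\Delta z\,\Delta g\le-\tfrac12\,\Delta(\log v)\,\Delta(v\,\partial_\omega g).
\]
\end{lemma}

\begin{proof}
Let $Z$ have density proportional to $e^{-\ell(Z)-(Z-\omega)^2/2v}$. Its mean is $z$. The centred variable $\eta=(Z-z)/\sqrt v$ has a density $e^{-W}$ with $1\le W''\le C$, and its variance is $\rho=\partial_\omega z=1+v\,\partial_\omega g\in(0,1]$. We first show that every polynomial $h$ of $\eta$ satisfies
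\begin{equation}\label{eq:B}
\Var h\le(\E h')^2+\tfrac12\Var h' .
\end{equation}
The function $u(\eta)=e^{W(\eta)}\int_\eta^\infty(h-\E h)e^{-W}$ has polynomial growth and solves $W'u-u'=h-\E h$. Integration by parts gives $\Var h=\E[h'u]=\E[u'^2+W''u^2]$. By the Poincar\'e inequality this is at least $2\Var u+(\E u)^2$. Hence
\[
\Var h=2\E[h'u]-\Var h\le\big(2\Cov(h',u)-2\Var u\big)+\big(2\,\E h'\,\E u-(\E u)^2\big),
\]
and completing both squares proves \eqref{eq:B}.

Since $\partial_\omega z>0$ and $g$ is bounded, $(z,\log v)\in\R^2$ are global smooth coordinates. Join the two points by a segment in these coordinates, parametrized by $[0,1]$. Put $a=(\dot\omega+g\dot v)/\sqrt v$ and $c=\dot v/2v=\frac12\Delta\log v$. Along the segment, the derivative of the log-density of $Z$ is $h=a\eta+c\eta^2$, up to a constant. With $J=\Cov(\eta,h)$, we get
\[
\dot z=\sqrt v\,J,\qquad\dot g=(J-a)/\sqrt v,\qquad\dot\rho=\Cov(\eta^2,h)-2c\rho .
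\]
Therefore $\dot z\dot g+c\dot\rho=(J-a)^2-Q$, where
\[
Q=a^2+2\rho c^2-\Var h=(1-\rho)\,a^2-2\,\E[\eta^3]\,ac+\big(2\rho-\Var(\eta^2)\big)\,c^2 .
\]
By \eqref{eq:B}, $Q$ is a positive semidefinite form in $(a,c)$. From $J-a=c\,\E[\eta^3]-(1-\rho)a$ we find $(J-a)^2=(1-\rho)Q-c^2\det Q$. Thus $\dot z\dot g+c\dot\rho=-\rho Q-c^2\det Q\le0$. Since $\dot z$ and $c$ are constant, integration proves the lemma.
\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
The system \eqref{eq:se} has at most one solution for $g=g^{\rm mean}$. The same holds for $g=g^{\rm mode}$ if $\ell$ is strictly convex.
\end{lemma}

\begin{proof}
In both cases $g>0$ and $\partial_\omega g\le0$, so every solution has $\hat q>0$, $\hat v\ge0$ and $v>0$. Take two solutions, indexed by $j=1,2$. With $x\sim\mu$ and $s,G\sim\N(0,1)$ independent, set
\begin{gather*}
\omega_j=m_js+\sqrt{q_j-m_j^2}\;G,\qquad g_j=g(\omega_j,v_j),\qquad z_j=\omega_j+v_jg_j,\\
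\pi_j=\frac{\hat m_j\sqrt\beta+\sqrt{\hat q_j\Omega}\;G}{1+\hat v_jk\Omega},\qquad\theta_j=k\pi_j .
\end{gather*}
The left half of \eqref{eq:se} says that $\E[\sqrt\beta\,\theta_j]=m_j$, $\E[\Omega\theta_j^2]=q_j$ and $\E[\sqrt\Omega\,G\theta_j]=v_j\sqrt{\hat q_j}$. Using $\pi_i=\hat m_i\sqrt\beta+\sqrt{\hat q_i\Omega}\,G-\hat v_i\Omega\theta_i$ in the first line and \eqref{eq:stein} in the second, we obtain
\begin{align*}
\E[\pi_i\theta_j]&=\hat m_im_j+v_j\sqrt{\hat q_i\hat q_j}-\hat v_i\,\E[\Omega\theta_i\theta_j],\\
\alpha\,\Et[g_iz_j]&=\hat m_im_j+v_j\,\alpha\,\Et[g_ig_j]-\hat v_i\,\E[\omega_i\omega_j].
\end{align*}
For $i=j$ the two lines are equal. For $i\ne j$ the first is at least the second, by two applications of Cauchy--Schwarz. One gives $\alpha\Et[g_1g_2]\le\sqrt{\hat q_1\hat q_2}$. The other uses the form $\E[\Omega\theta^2]-\E[\sqrt\beta\,\theta]^2$, which is nonnegative because $\E_\mu[\beta/\Omega]\le1$, and gives
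\[
\E[\Omega\theta_1\theta_2]\le m_1m_2+\sqrt{(q_1-m_1^2)(q_2-m_2^2)}=\E[\omega_1\omega_2].
\]
Consequently
\begin{equation}\label{eq:compare}
0\le\E[k(\Delta\pi)^2]=\E[\Delta\pi\,\Delta\theta]\le\alpha\,\Et[\Delta g\,\Delta z].
\end{equation}

For $g^{\rm mean}$, Lemma~\ref{lem:mono} bounds the right side by $\frac12\Delta(\log v)\,\Delta(v\hat v)$. Now $v=\E_\mu[k\Omega/(1+\hat vk\Omega)]$ is strictly decreasing in $\hat v$, while $v\hat v$ is strictly increasing. So this bound is negative unless $\hat v_1=\hat v_2$. Hence $v_1=v_2$ and, by \eqref{eq:compare}, $\theta_1=\theta_2$. This gives $m_1=m_2$ and $q_1=q_2$.

For $g^{\rm mode}$, we have $g_j=-\ell'(z_j)$, so $\Delta g\,\Delta z<0$ wherever $z_1\neq z_2$. Then \eqref{eq:compare} forces $z_1=z_2$, $g_1=g_2$ and $\theta_1=\theta_2$. Again $m$ and $q$ agree, so $\omega_1=\omega_2$, and $v_j=(z_j-\omega_j)/g_j$ agrees as well.
\end{proof}

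\section{Proof of Theorem~\ref{thm} for the Bayesian classifiers}\label{app:bayes}

Let $\hth=\av\bt$, $\bxi=\bt-\hth$ and $\Gamma=\av{\bxi\bxi^\top}$ under the measure \eqref{eq:gibbs}. An \emph{overlap} is one of the quantities
\[
\bb\cdot M\bb/p,\qquad\bb\cdot M\hth/p,\qquad\hth\cdot M\hth/p,\qquad\Tr(M\Gamma)/p,
\]
with $M$ a bounded matrix. We write $X\simeq Y$ if $X-Y=o_P(p)$.

\begin{proposition}\label{prop}
For $g=g^{\rm mean}$, the system \eqref{eq:se} has exactly one solution. The vector $\hth$ is spread, and for every bounded matrix $M$,
\[
\bb\cdot\hth\simeq pm,\qquad\hth\cdot\Omega\hth\simeq pq,\qquad\Tr(M\Gamma)\simeq\Tr(MR).
\]
Moreover, the law of $\bxi\cdot\ph$ under $\av\cdot$ converges weakly, in probability, to $\N(0,v)$.
\end{proposition}

\subsection{Stability and delocalization}

Write $\bt=K^{1/2}\bm\vartheta$, so that the prior on $\bm\vartheta$ is standard Gaussian. For any convex $U$, the Brascamp--Lieb inequality gives
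\begin{equation}\label{eq:poincare}
\av{h^2}-\av h^2\le\|K\|\,\av{|\nabla h|^2}.
\end{equation}
Applied to the linear tilts of $U$, this bounds the second derivative of $r\mapsto\log\av{e^{r\bu\cdot\bxi}}$ by $\|K\||\bu|^2$. So $\bxi$ is sub-Gaussian, hence spread.

Suppose now that $U\ge0$ and $U(0)\le Cp$. Convexity gives $\bt\cdot\nabla U(\bt)\ge-U(0)$, and integration by parts gives $\av{|\bm\vartheta|^2}=p-\av{\bt\cdot\nabla U}$. Therefore $\av{|\bt|^2}\le Cp$, whatever the data.

Let $U_0,U_1$ be two such potentials. Interpolate linearly between them, and put
\[
D=\int_0^1\Var_r(U_1-U_0)\,\dd r=\av{U_1-U_0}_0-\av{U_1-U_0}_1 .
\]
Since $\partial_r\av h_r=-\Cov_r(h,U_1-U_0)$, Cauchy--Schwarz and \eqref{eq:poincare} give
\begin{equation}\label{eq:stab}
|\hth_1-\hth_0|\le C\sqrt D,\qquad|\av{\bt\cdot M\bt}_1-\av{\bt\cdot M\bt}_0|\le C\sqrt{pD}.
\end{equation}
When $|\bb|\le C\sqrt p$, each overlap therefore changes by at most $C\sqrt{D/p}$. We use two bounds on $D$.
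\begin{itemize}
\item[(i)] If the matrix with rows $y_\nu\ph_\nu$ changes by $A$, then $|U_1-U_0|\le C\sqrt p\,\dn A|\bt|$, so $D\le Cp\dn A$.
\item[(ii)] If one sample with features $\ph$ is added, then $D\le C|\ph|^2$ by \eqref{eq:poincare}.
\end{itemize}

\begin{lemma}[Delocalization and self-averaging]\label{lem:spread}
The vector $\hth$ is spread, and each overlap differs from its median by $o_P(1)$.
\end{lemma}

\begin{proof}
Realize the labels as $y_\nu=\operatorname{sign}(r_\nu)$ with $r_\nu=\sigma_\star(s_\nu)-\Phi(\zeta_\nu)$, where $\Phi$ is the normal distribution function and the $\zeta_\nu$ are independent standard Gaussians. Everything is then a function of the standard Gaussian vector $(X,\bt_\star,\bm\zeta)$, where $X$ has rows $\bx_\nu$.

Fix a small $\varepsilon$, and then a smaller $\eta$. Let $V$ and $V^\varepsilon$ have rows $\ph_\nu$ and $\ph^\varepsilon_\nu$. Let $\mathcal G$ be the event
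\[
\dn{V-V^\varepsilon}\le\sqrt\varepsilon,\qquad\|V^\varepsilon\|\le C_\varepsilon,\qquad\|X\|+|\bt_\star|\le C\sqrt p,\qquad\#\{\nu:|r_\nu|\le\eta\}\le3\eta n .
\]
Constants without a subscript do not depend on $\varepsilon$ or $\eta$. We claim that $\Pb(\mathcal G)\ge1-C\sqrt\varepsilon$. The first condition follows from \eqref{eq:diamond} and Markov's inequality. For unit vectors $\bu,\bu'$, the variable $\bu\cdot V^\varepsilon\bu'$ has bounded mean and is $C_\varepsilon/\sqrt p$-Lipschitz in $X$, so the second follows from a union bound over nets of size $e^{Cp}$. The third is standard. The fourth holds with probability tending to one because, given $(X,\bt_\star)$, the $r_\nu$ are independent with densities at most $1$.

Take two points of $\mathcal G$ at distance at most $\eta^2\sqrt p$. Their vectors $(r_\nu)$ differ by at most $C\eta^2\sqrt p$, and so do their vectors $\bb$. A label can change only if $|r_\nu|\le\eta$ or if $r_\nu$ moves by more than $\eta$. Hence at most $C\eta p$ labels change. The matrices $V^\varepsilon$ differ by at most $C_\varepsilon\eta^2$ in Frobenius norm. So the change $A$ in the matrix with rows $y_\nu\ph_\nu$ satisfies
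\[
\dn A\le2\sqrt\varepsilon+C_\varepsilon\eta^2+C_\varepsilon\sqrt\eta\le3\sqrt\varepsilon
\]
for small $\eta$. Here the term $C_\varepsilon\sqrt\eta$ bounds the rows of $V^\varepsilon$ whose labels change, by Cauchy--Schwarz. By \eqref{eq:stab} and (i), both $\hth/\sqrt p$ and any given overlap change by at most $\delta=C\varepsilon^{1/4}$.

For a unit vector $\bu$, the two sets $\mathcal G\cap\{\pm\bu\cdot\hth>\delta\sqrt p\}$ are therefore at distance at least $\eta^2\sqrt p$. The map $(X,\bt_\star,\bm\zeta)\mapsto(X,-\bt_\star,-\bm\zeta)$ preserves $\mathcal G$ and the Gaussian measure. It reverses every label, hence also $\hth$. So the two sets have the same probability, which is at most $e^{-\eta^4p/8}$ by Gaussian concentration. A union bound over $\mathcal U_p$, followed by $\varepsilon\to0$, shows that $\hth$ is spread.

For an overlap $Y$ with median $\bar Y$, apply Gaussian concentration to $\mathcal G\cap\{Y\le\bar Y\}$ and $\mathcal G\cap\{Y>\bar Y+\delta\}$. The first set has probability at least $1/4$, so that of the second tends to zero. The lower tail is treated in the same way.
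\end{proof}

\subsection{Self-consistent equations from one added sample}\label{app:cavity}

We now prove Proposition~\ref{prop}. The medians of the overlaps are bounded. By Lemma~\ref{lem:spread}, every subsequence thus has a further subsequence along which $\bb\cdot\hth/p$, $\hth\cdot\Omega\hth/p$ and $\Tr(\Omega\Gamma)/p$ converge in probability to constants $m,q,v$. We have $v\ge0$, and $q\ge m^2$ by Lemma~\ref{lem:clt}. \emph{Define} $\hat m,\hat q,\hat v$ by the right half of \eqref{eq:se}. Given a bounded matrix $M$, put
\[
S=M(I+\hat vK\Omega)^{-1},\qquad B=SK=MR,\qquad\text{so that}\qquad S+\hat vB\Omega=M .
\]
Passing to a further subsequence, we may assume that the finitely many overlaps used below also converge. Let $v_B$ be the limit of $\Tr(B\Omega\Gamma)/p$.

\subsubsection*{Step 1: Posterior fluctuations at a fresh sample}

Let $(\bx,y)$ be a fresh sample, and set $u=\bxi\cdot\ph$ and $u'=\bxi\cdot B\ph$. For real $c,c'$, let $N=cI+c'B^\top$ and $\chi=\av{e^{i(cu+c'u')}}=\av{e^{i\ph\cdot N\bxi}}$. With two independent posterior draws $\bxi^1,\bxi^2$,
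\[
\E\chi=\E\av{e^{i\ph\cdot N\bxi^1}},\qquad\E|\chi|^2=\E\av{e^{i\ph\cdot N(\bxi^1-\bxi^2)}}.
\]
By \eqref{eq:poincare}, the quantities $N\bxi^i\cdot\Omega N\bxi^j/p$ have posterior variance $O(1/p)$. Their posterior mean is $0$ for $i\ne j$. For $i=j$ it is the overlap $\Tr(N^\top\Omega N\Gamma)/p$, whose limit we call $\Lambda(c,c')$. Since $\bxi$ is spread, Lemma~\ref{lem:clt} gives $\E\chi\to e^{-\Lambda/2}$ and $\E|\chi|^2\to e^{-\Lambda}$. Thus $\chi\to e^{-\Lambda/2}$ in $L^2$.

So the posterior law of $(u,u')$ converges weakly, in probability, to a centred Gaussian law with $\E u^2=v$ and $\E uu'=v_B$. The limit is symmetric, so the same is true of $(yu,yu')$.

\subsubsection*{Step 2: Adding the sample}

Let $\av\cdot_+$ be the posterior for all $n+1$ samples. It is obtained from $\av\cdot$ by the weight $e^{-\ell(\omega+yu)}$, where $\omega=y\,\hth\cdot\ph$. Abbreviate $\ell'=\ell'(\omega+yu)$. We claim that, up to $o_P(1)$,
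\begin{equation}\label{eq:cavity}
-\av{\ell'}_+=g(\omega,v),\qquad\av{yu'}_+=v_B\,g(\omega,v),\qquad-\Cov_+(\ell',yu')=v_B\,\partial_\omega g(\omega,v).
\end{equation}
The functions $e^{-\ell}$ and $\ell'e^{-\ell}$ are bounded and Lipschitz. The variables $\omega$ and $\av{u'^2}\le C|\ph|^2$ are tight. By Step 1, we may therefore replace $(yu,yu')$ by its Gaussian limit in each numerator and denominator. The denominator becomes $\mathcal Z(\omega)=\E_Ge^{-\ell(\omega+\sqrt vG)}$, which is bounded below in probability. By Gaussian integration by parts, the numerators of $\av{-\ell'}_+$, $\av{yu'}_+$ and $\av{-\ell'yu'}_+$ become $\mathcal Z'$, $v_B\mathcal Z'$ and $v_B\mathcal Z''$. Since $g=\mathcal Z'/\mathcal Z$, this proves \eqref{eq:cavity}.

\subsubsection*{Step 3: Integration by parts against the prior}

Write $\ell'_\nu=\ell'(y_\nu\bt\cdot\ph_\nu)$. The identity $\av{\bt h}_+=K\av{\nabla h-h\nabla U_+}_+$, applied to $h=1$ and to the coordinates of $\bt-\hth_+$, gives
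\[
\hth_+=-K\sum_{\nu\le n+1}y_\nu\ph_\nu\av{\ell'_\nu}_+,\qquad\Gamma_+=K-K\sum_{\nu\le n+1}y_\nu\ph_\nu\Cov_+(\ell_\nu',\bt)^\top .
\]
The samples are exchangeable and $\hth_+=\hth+\av\bxi_+$. Hence
\begin{align*}
\E[\bb\cdot S\hth_+]&=-(n+1)\,\E\big[\av{\ell'}_+\;y\,\bb\cdot B\ph\big],\\
\E[\hth_+\cdot S\hth_+]&=-(n+1)\,\E\big[\av{\ell'}_+\,\big(y\,\hth\cdot B\ph+\av{yu'}_+\big)\big],\\
\E\Tr(S\Gamma_+)&=\Tr B-(n+1)\,\E\Cov_+(\ell',yu').
\end{align*}

Divide by $p$ and let $p\to\infty$. On the left, the overlaps are bounded in $L^2$, and by (ii) they have the same limits as for $n$ samples. On the right, the integrands are uniformly integrable by Lemma~\ref{lem:mom}(a). Indeed, $\bb\cdot B\ph$ and $\hth\cdot B\ph$ are bounded in $L^2$, while $|\av{u'}_+|$ and $|\Cov_+(\ell',u')|$ are at most $C|\ph|^2$, by (ii) and \eqref{eq:poincare} respectively.

By Lemma~\ref{lem:clt}, the vector $(s,\hth\cdot\ph,\bb\cdot B\ph,\hth\cdot B\ph)$ has a centred Gaussian limit. The label $y$ has conditional probability $\sigma_\star(ys)$, so multiplying this vector by $y$ turns the limiting average $\E$ into $\Et$. Now \eqref{eq:cavity} and \eqref{eq:stein} yield
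\begin{align*}
\bb\cdot S\hth&\simeq\hat m\,\bb\cdot B\bb-\hat v\,\bb\cdot B\Omega\hth,\\
\hth\cdot S\hth&\simeq\hat m\,\hth\cdot B\bb-\hat v\,\hth\cdot B\Omega\hth+\hat q\,\Tr(B\Omega\Gamma),\\
\Tr(S\Gamma)&\simeq\Tr B-\hat v\,\Tr(B\Omega\Gamma).
\end{align*}
Since $S+\hat vB\Omega=M$ and $B=MR$, these relations read
\[
\bb\cdot M\hth\simeq\hat m\,\bb\cdot MR\bb,\qquad
\hth\cdot M\hth\simeq\hat m\,\hth\cdot MR\bb+\hat q\,\Tr(MR\Omega\Gamma),\qquad
\Tr(M\Gamma)\simeq\Tr(MR).
\]
They hold for every $M$ along the subsequence defining $(m,q,v)$, because each of its subsequences has a further one along which they hold.

The first relation with $M=I$ gives $m=\hat m\,\E_\mu[\beta R]$, since $\bb\sim\N(\bm0,\beta)$. The third with $M=\Omega$ gives $v=\E_\mu[\Omega R]$. In the second, take $M=\Omega$ and evaluate the right side with the other two. This gives $q=\hat m^2\E_\mu[\beta\Omega R^2]+\hat q\,\E_\mu[\Omega^2R^2]$. So $(m,q,v)$ solves \eqref{eq:se}. By Lemma~\ref{lem:unique} it does not depend on the subsequence, and Proposition~\ref{prop} follows.\hfill$\square$

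\subsection{The joint density}\label{app:density}

For $t\in\{\eb,\bo\}$, the last statement of Proposition~\ref{prop} gives
\begin{equation}\label{eq:pred}
\hat f_t(\bx)=\sigma_{\hat\tau_t^2}(\hth\cdot\ph)+o_P(1).
\end{equation}
By Lemma~\ref{lem:clt}, $(s,\hth\cdot\ph)$ converges in law to $\N(\bm0,\Sigma)$. So does $(\bw_\star\cdot\ph,\hth\cdot\ph)$, with $\Sigma_{11}$ replaced by $\lim\bb\cdot\Omega^{-1}\bb/p=1-\tadd$. Both Gaussian laws are nondegenerate, since $\hat q>0$ and Cauchy--Schwarz give
\[
m^2\le(1-\tadd)\,\hat m^2\,\E_\mu[\beta\Omega R^2],\qquad\hat m^2\,\E_\mu[\beta\Omega R^2]<q .
\]
Each $\sigma_v$ is an increasing diffeomorphism from $\R$ to $(0,1)$, so a change of variables gives \eqref{eq:density}.\hfill$\square$

\section{Empirical risk minimizer and Hessian of the Laplace method}\label{app:zero}

Let $\ell=-\log\sigma$ and $k=1/\lambda$. For $T\in(0,1]$, apply Proposition~\ref{prop} to the pair $(\ell/T,Tk)$. The posterior $\av\cdot_T$ is proportional to $e^{-\mathcal L/T}$, where $\mathcal L=U+\lambda|\bt|^2/2$. Denote its mean and covariance by $\hth_T$ and $\Gamma_T$.

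\subsection{The equations at zero temperature}

Write the solution of \eqref{eq:se} for this pair as $(m_T,\,q_T,\,Tv_T,\,\hat m_T/T,\,\hat q_T/T^2,\,\hat v_T/T)$. Then $(m_T,q_T,v_T,\hat m_T,\hat q_T,\hat v_T)$ solves \eqref{eq:se} with $k=1/\lambda$ and with $g$ replaced by $g_T$, where
\[
g_T(\omega,v)=-\E\,\ell'(Z),\qquad-\partial_\omega g_T(\omega,v)=\frac{\Cov(\ell'(Z),Z)}{Tv},
\]
and $Z$ has density proportional to $\exp(-[\ell(Z)+(Z-\omega)^2/2v]/T)$.

Since $0\le\ell''\le1/4$ and $\Var Z\le Tv$, we have $0\le-\partial_\omega g_T\le1/4$. Also $0\le g_T\le1$. So the six parameters are bounded uniformly in $T$, and $v_T$ is bounded away from zero. As $T\to0$, Laplace's method in one dimension gives, locally uniformly on $\R\times(0,\infty)$ and with $z=\prox_{v\ell}(\omega)$,
\[
g_T\to-\ell'(z)=g^{\rm mode},\qquad-\partial_\omega g_T\to\frac{\ell''(z)}{1+v\ell''(z)}=-\partial_\omega g^{\rm mode}.
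\]
By dominated convergence, every limit point of the parameters solves \eqref{eq:se} for $g^{\rm mode}$. By Lemma~\ref{lem:unique}, this system has exactly one solution $(m,q,v,\hat m,\hat q,\hat v)$, and the parameters converge to it.

\subsection{The minimizer}

Strong convexity and integration by parts give
\begin{equation}\label{eq:mode}
\lambda\av{|\bt-\hth_\erm|^2}_T\le\av{(\bt-\hth_\erm)\cdot\nabla\mathcal L}_T=pT .
\end{equation}
Hence $|\hth_T-\hth_\erm|\le\sqrt{pT/\lambda}$. Letting $p\to\infty$ and then $T\to0$, we find that $\hth_\erm$ is spread, that $\bb\cdot\hth_\erm\simeq pm$ and that $\hth_\erm\cdot\Omega\hth_\erm\simeq pq$. The argument of Appendix~\ref{app:density} now proves the theorem for $t=\erm$.

\subsection{The inverse Hessian}

Put $\Hs(\bt)=\nabla^2\mathcal L(\bt)=\lambda I+\sum_\nu\ell''(y_\nu\bt\cdot\ph_\nu)\,\ph_\nu\ph_\nu^\top$, so that $\Hs=\Hs(\hth_\erm)$. Then
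\begin{equation}\label{eq:sandwich}
\av{\Hs(\bt)}_T^{-1}\preceq\Gamma_T/T\preceq\av{\Hs(\bt)^{-1}}_T .
\end{equation}
The upper bound is the Brascamp--Lieb inequality for linear functions. The lower bound is the Cram\'er--Rao inequality: it follows by Cauchy--Schwarz from $\av{\bxi\,\nabla\mathcal L^\top}_T=TI$ and $\av{\nabla\mathcal L\,\nabla\mathcal L^\top}_T=T\av{\Hs(\bt)}_T$.

The function $\ell''$ is $1$-Lipschitz with values in $[0,1]$. So, for any $L>0$,
\[
\|\Hs(\bt)-\Hs\|_{\rm tr}\le L\sqrt p\,\dn V\,|\bt-\hth_\erm|+\sum_\nu|\ph_\nu|^2\,\mathbf 1\{|\ph_\nu|^2>L\},
\]
where $V$ has rows $\ph_\nu$. We have $\E\dn V\le C$ by \eqref{eq:diamond}. Take $L=T^{-1/4}$, and use \eqref{eq:mode} and the uniform integrability of $|\ph|^2$. This gives $\E\av{\|\Hs(\bt)-\Hs\|_{\rm tr}}_T\le p\,\delta_T$, where $\delta_T$ does not depend on $p$ and tends to zero with $T$.

Inversion is $\lambda^{-2}$-Lipschitz in trace norm on matrices $\succeq\lambda I$. So both ends of \eqref{eq:sandwich} are within $p\delta_T/\lambda^2$ of $\Hs^{-1}$ in expected trace norm. If $P\preceq Y\preceq P'$, then $\|Y-P\|_{\rm tr}\le\Tr(P'-P)$. Therefore
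\[
\E\|\Gamma_T/T-\Hs^{-1}\|_{\rm tr}\le3p\,\delta_T/\lambda^2 .
\]
Proposition~\ref{prop} gives $\Tr(M\Gamma_T/T)\simeq\Tr[M(\lambda I+\hat v_T\Omega)^{-1}]$. Letting $p\to\infty$ and then $T\to0$ proves Corollary~\ref{cor}.

It remains to treat the test point. By Lemma~\ref{lem:mom}(a) and Corollary~\ref{cor},
\[
\E_{\bx}[\ph\cdot\Hs^{-1}\ph]=\Tr(\Omega_p\Hs^{-1})/p\to\E_\mu\Big[\frac\Omega{\lambda+\hat v\,\Omega}\Big]=v\quad\text{in probability.}
\]
Replacing $\ph$ by $\ph^\varepsilon$ changes the quadratic form by at most $C\varepsilon$ in $L^1(\bx)$. The Gaussian Poincar\'e inequality gives $\Var_{\bx}(\ph^\varepsilon\cdot\Hs^{-1}\ph^\varepsilon)\le C_\varepsilon/p$. Hence $\ph\cdot\Hs^{-1}\ph\to v$ in probability. This is \eqref{eq:pred} for $t=\lap$, with $\hth_\erm$ in place of $\hth$, and Appendix~\ref{app:density} completes the proof of Theorem~\ref{thm}.\hfill$\square$

\end{document}
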